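\documentclass[letterpaper,10pt,twocolumn]{article}
\usepackage[margin=0.8in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newcommand{\MRPC}{\mathit{MRPC}}
\newcommand{\OPT}{\mathit{OPT}}

\title{State as Prediction Error:\\
A Short Proof of Decomposition Across Timescales}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A common control architecture pairs a slow planner, which works from
forecasts, with a fast reflex, which cancels whatever the plan leaves
over. Goel, Chen, and Wierman showed that, for linear systems with norm
costs and an invertible fast control matrix, one such policy,
Multi-timescale Reflexive Predictive Control (MRPC), costs at most a
constant times the offline optimum plus a term proportional to the
prediction error. We prove their theorem, with the same hypotheses and
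constants, in a few lines and without lemmas. The idea is that the
offline optimal controls are themselves a plan and a reflex, for a
shifted disturbance. The offline state can therefore be treated as
additional prediction error, and no separate lower bound on the optimum
is needed.
\end{abstract}

\section{INTRODUCTION}

Large control systems often divide their work between a slow layer that
plans and a fast layer that reacts. A grid operator, for instance,
schedules generation from a demand forecast and leaves the remaining
imbalance to frequency regulation \cite{cai}. Such a design is easy to
operate, but it is not obvious how much it loses against a controller
that optimizes both layers together and knows the future.

Goel, Chen, and Wierman \cite{gcw} bounded this loss for linear dynamics
with norm costs and an invertible fast control matrix. Their policy,
Multi-timescale Reflexive Predictive Control (MRPC), has two handicaps
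relative to the offline optimum. It plans from inaccurate predictions,
and it holds the state at zero even when letting the state move would be
cheaper.

Their analysis treats the two handicaps separately, and most of its
effort goes into the second. A first lemma bounds the minimum of a sum of
two norms by reducing it to a scalar problem. A second derives an
inequality with the offline cost on both sides, solves it, and uses the
first lemma to minimize out the fast controls. This gives a lower bound
on the optimum. A third lemma then accounts for the predictions.

The purpose of this paper is to show that the second handicap is an
instance of the first, so that one argument covers both.

\subsection{Contributions of this paper}

Our main contribution is a short proof of the main theorem of \cite{gcw},
restated below as Theorem~\ref{t.main}. If the offline optimum follows
the states $x_t$ under the disturbance $w_t$ and system matrix $A$, then
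its controls would hold the state at zero under the disturbance
$w_t-(x_t-Ax_{t-1})$. We compare MRPC with the optimum at this shifted
disturbance. The comparison that \cite{gcw} uses for prediction error
alone then proves the whole theorem. The auxiliary minimizations and the
self-referential inequality are no longer needed.

The proof also yields sharp constants. For the same class of systems,
Section~\ref{s.tight} determines the exact competitive ratio of MRPC
under perfect predictions, provided the slow period is $k\ge2$ and the
horizon is at least $k+2$. That section is not used in the proof of
Theorem~\ref{t.main}.

\subsection{Related literature}

Layered control at several rates is discussed broadly in \cite{matni},
and competitive control with quadratic costs is studied in, e.g.,
\cite{gw,shi}. The model, the algorithm, and Theorem~\ref{t.main} are all
from \cite{gcw}, which contains the only earlier proof of the full
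theorem that we know of. We keep the standard comparison used in its
Lemma~3: pass to the predicted data, invoke optimality there, and pass
back.

The closest later work is on smoothed online optimization. Lin, Goel, and
Wierman \cite{lgw} showed that always moving to the minimizer of an
$\alpha$-polyhedral cost is $(1+2/\alpha)$-competitive. Zhang, Jiang, Lu,
and Yang \cite{zhang21} improved this to $\max(1,2/\alpha)$, which is
tight for that algorithm \cite{zhang26}. Their short argument charges the
gap between the online and offline points to the two adjacent moves. Our
estimate \eqref{e.state} is that charge with matrices inserted. Their
setting allows more general state costs, but corresponds to identity
system and control matrices, with no slow controller and no prediction
error.

Finally, regarding an inexact solution as an exact solution for perturbed
data is the viewpoint of backward error analysis \cite{wilkinson}. What
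we add is its application to the offline optimum, which merges the two
halves of the analysis in \cite{gcw}. None of the cited results is used
in our proofs.

\section{MODEL}

Fix a horizon $T$ and a slow period $k$. Divide $\{1,\dots,T\}$ into
\emph{slow intervals} starting at $1,k+1,2k+1,\dots$, the last of which
may be short. Call a sequence $s=(s_1,\dots,s_T)$ \emph{admissible} if it
is constant on each slow interval. Given disturbances
$w_t\in\mathbb{R}^n$, the offline problem is
\begin{align}
\min_{x,f,s}\quad &\sum_{t=1}^T
 \big(\|x_t\|_x+\|f_t\|_f+\|s_t\|_s\big) \label{e.opt}\\
\text{s.t.}\quad &x_t=Ax_{t-1}+B^ff_t+B^ss_t+w_t, \nonumber\\
&x_0=0,\quad s\text{ admissible}. \nonumber
\end{align}
The variables $x_t$, $f_t$, $s_t$ are the state, the fast control, and
the slow control. The three norms are arbitrary, and
$B^f\in\mathbb{R}^{n\times n}$ is invertible. We write
\[
G=(B^f)^{-1},
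\]
and $\|M\|_a$ denotes the operator norm induced by $\|\cdot\|_a$. The
value of \eqref{e.opt} is $\OPT$. This minimum and the one in
\eqref{e.slow} below are attained, since their objectives are continuous
and coercive.

Online, the slow controller receives predictions $\hat w_t$ for a slow
interval when that interval begins. The fast controller sees $w_t$ before
choosing $f_t$. Both $w$ and $\hat w$ are arbitrary.

\section{Analysis of the Multi-Timescale Decomposition}

We recall the algorithm, state its guarantee, and then give the proof.

\subsection{An overview of MRPC}

Under a slow plan $s$ and a disturbance $v$, the fast control
$-G(B^ss_t+v_t)$ holds the state at zero. The total cost is then
\[
J(s,v)=\sum_{t=1}^T\big(\|s_t\|_s+\|G(B^ss_t+v_t)\|_f\big).
\]
MRPC chooses the best plan for the predicted disturbance and applies this
reflex to the true one:
\begin{align}
\hat s&\in\operatorname*{arg\,min}_{s\text{ admissible}}J(s,\hat w),
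 \label{e.slow}\\
\hat f_t&=-G(B^s\hat s_t+w_t). \nonumber
\end{align}
Problem \eqref{e.slow} splits into one independent problem per slow
interval, each involving only that interval's predictions. These are
exactly the problems that define the slow controller in \cite{gcw}. Ties
may be broken arbitrarily. The cost of the algorithm is
$\MRPC=J(\hat s,w)$.

\subsection{Performance of MRPC}

\begin{thm}[{\cite[Theorem 2]{gcw}}]\label{t.main}
Consider \eqref{e.opt}, with norm costs and $B^f$ invertible. Let $c>0$
satisfy $\|v\|_x\ge c\|v\|_f$ for all $v\in\mathbb{R}^n$, and put
\begin{align*}
\rho&=\frac{(1+\|A\|_x)\,\|G\|_f}{c},\\
E(\hat w,w)&=\frac1T\sum_{t=1}^T\|\hat w_t-w_t\|_f .
\end{align*}
Then, for all $w$ and $\hat w$,
\[
\frac{\MRPC}{T}\le\max(\rho,1)\,\frac{\OPT}{T}
 +2\|G\|_f\,E(\hat w,w).
\]
\end{thm}

The first term reflects the price of holding the state at zero, and the
second the price of inaccurate predictions. The statement in \cite{gcw}
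writes $\|(B^f)^{-1}\|$ without a subscript; the norm used in its proof
is $\|G\|_f$, as here.

\subsection{Proof of Theorem \ref{t.main}}

\begin{proof}
Let $(x,f,s)$ be optimal for \eqref{e.opt}, and set $d_t=x_t-Ax_{t-1}$.
The dynamics say that $f_t=-G(B^ss_t+w_t-d_t)$, so
\begin{equation}\label{e.shift}
\OPT=J(s,w-d)+\sum_{t=1}^T\|x_t\|_x .
\end{equation}
By the triangle inequality, shifting the second argument of $J$ by a
sequence $v$ changes $J$ by at most $N(v):=\sum_t\|Gv_t\|_f$. Shift from
$w$ to $\hat w$, use the optimality of $\hat s$, and shift from $\hat w$
to $w-d$:
\begin{align}
\MRPC&\le J(\hat s,\hat w)+N(\hat w-w) \nonumber\\
&\le J(s,\hat w)+N(\hat w-w) \nonumber\\
&\le J(s,w-d)+N(d)+2N(\hat w-w). \label{e.chain}
\end{align}
Here $N(\hat w-w)\le\|G\|_f\,T E(\hat w,w)$ and, since $x_0=0$,
\begin{equation}\label{e.state}
\begin{split}
N(d)&\le\frac{\|G\|_f}{c}\sum_{t=1}^T\|x_t-Ax_{t-1}\|_x\\
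&\le\rho\sum_{t=1}^T\|x_t\|_x .
\end{split}
\end{equation}
By \eqref{e.shift}, the first two terms of \eqref{e.chain} therefore sum
to at most $\max(\rho,1)\OPT$. Divide by $T$.
\end{proof}

In \eqref{e.chain}, the offline state enters through $d$ in the same way
as the prediction error. The slow timescale enters only through the fact
that the offline plan $s$ is a candidate in \eqref{e.slow}. In
particular, the proof holds for any division of the horizon into slow
intervals.

\section{Tightness of the Analysis}\label{s.tight}

It is natural to ask what so short an argument gives away. With perfect
predictions and the mild conditions below, \eqref{e.chain} loses nothing
in the worst case. Define
\[
\kappa=\max_{\|v\|_x=1}\big(\|Gv\|_f+\|GAv\|_f\big).
\]
Then $\kappa\le\rho$, with equality when $n=1$ and $c$ is as large as
possible.

\begin{prop}
Theorem~\ref{t.main} remains true with $\kappa$ in place of $\rho$. If
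moreover $k\ge2$, $T\ge k+2$, and predictions are perfect ($\hat w=w$),
then
\[
\sup_{w\ne0}\frac{\MRPC}{\OPT}=\max(\kappa,1).
\]
\end{prop}

\begin{proof}
For the first claim, replace \eqref{e.state} by
\[
N(d)\le\sum_{t=1}^T\big(\|Gx_t\|_f+\|GAx_t\|_f\big)
 \le\kappa\sum_{t=1}^T\|x_t\|_x .
\]
This also gives the upper bound in the second claim.

For the lower bound, note that $\MRPC\ge\OPT>0$ whenever $w\neq0$, so it
suffices to reach the ratio $\kappa$. Let $v$ attain the maximum defining
$\kappa$. Take $w_k=v$, $w_{k+1}=-Av$, and $w_t=0$ otherwise. With all
controls zero, $x_k=v$ and every other state vanishes, so $\OPT\le1$.

Steps $k-1$ and $k$ lie in one slow interval. On these two steps the fast
controller of MRPC therefore pays
\[
\|GB^s\hat s_k\|_f+\|G(B^s\hat s_k+v)\|_f\ge\|Gv\|_f .
\]
Likewise, it pays at least $\|GAv\|_f$ on steps $k+1$ and $k+2$. Hence
$\MRPC\ge\kappa\ge\kappa\,\OPT$.
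\end{proof}

The factor $2$ on the prediction error cannot be replaced by a smaller
universal constant. Take $n=1$, $B^f=B^s=1$, $\|\cdot\|_f=|\cdot|$, and
$\|\cdot\|_s=(1-\varepsilon)|\cdot|$ with $0<\varepsilon<1$. If $w_t=0$
and $\hat w_t=1$ for all $t$, then $\hat s_t=-1$ and $\hat f_t=1$. Thus
$\MRPC/T=2-\varepsilon$, while $\OPT=0$ and $\|G\|_fE(\hat w,w)=1$.

\section{Concluding Remarks}

The guarantee for MRPC follows from one identity, \eqref{e.shift}, and
the usual comparison for a decision made from inaccurate data. The
identity says that the offline optimum already has the architecture of
MRPC, a slow plan followed by a reflex, for a disturbance whose distance
from the true one is controlled by its own state cost.

The argument relies on the fast controller being able to cancel any
disturbance at once. It does not address a singular $B^f$ or delayed
information, two extensions raised in \cite{gcw}. It would be useful to
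know whether a similar shift of the disturbance handles a reflex that
needs several steps to act.

\begin{thebibliography}{9}

\bibitem{cai}
D.~Cai, E.~Mallada, and A.~Wierman.
Distributed optimization decomposition for joint economic dispatch and
frequency regulation.
In \emph{IEEE Conference on Decision and Control}, 2015.

\bibitem{gcw}
G.~Goel, N.~Chen, and A.~Wierman.
Thinking fast and slow: Optimization decomposition across timescales.
In \emph{IEEE Conference on Decision and Control}, 2017.
arXiv:1704.07785.

\bibitem{gw}
G.~Goel and A.~Wierman.
Smoothed online optimization for regression and control.
arXiv:1810.10132, 2018.

\bibitem{lgw}
Y.~Lin, G.~Goel, and A.~Wierman.
Online optimization with predictions and non-convex losses.
\emph{Proc.\ ACM Meas.\ Anal.\ Comput.\ Syst.}, 4(1), 2020.
arXiv:1911.03827.

\bibitem{matni}
N.~Matni, A.~D. Ames, and J.~C. Doyle.
Towards a theory of control architecture: A quantitative framework for
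layered multi-rate control.
arXiv:2401.15185, 2024.

\bibitem{shi}
G.~Shi, Y.~Lin, S.-J. Chung, Y.~Yue, and A.~Wierman.
Online optimization with memory and competitive control.
arXiv:2002.05318, 2020.

\bibitem{wilkinson}
J.~H. Wilkinson.
\emph{Rounding Errors in Algebraic Processes}.
Prentice-Hall, 1963.

\bibitem{zhang26}
L.~Zhang, L.~He, W.~Jiang, and S.~Lu.
Revisiting smoothed online learning: Competitive ratio, dynamic regret
with switching cost, and best of both worlds.
arXiv:2610.24370, 2026.

\bibitem{zhang21}
L.~Zhang, W.~Jiang, S.~Lu, and T.~Yang.
Revisiting smoothed online learning.
In \emph{Advances in Neural Information Processing Systems}, 2021.
arXiv:2102.06933.

\end{thebibliography}

\end{document}
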